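# Which Paths of Graphical Models Lead from Naive Bayes to QDA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse quadratic discriminant analysis (SQDA) joins naive Bayes to QDA by a path of interaction graphs, whose connected components are known to merge as the penalty decreases. We determine all possible paths. A finite sequence of graphs that starts from the empty graph is the SQDA path of some training set if and only if, whenever an edge disappears, its ends are connected by edges that survive that step. The penalty values at which the graph changes can be prescribed exactly. For a fixed number of features, the number of classes used is linear in the number of changes, and this order is optimal. In particular, all connected graphs can appear on one path, in any order.

## 1 Introduction

Consider a classification problem with $K$ Gaussian classes and $p$ features. Naive Bayes ignores all interactions between features, while quadratic discriminant analysis (QDA) estimates all of them. Le and Hastie [9] interpolate between the two by placing a group lasso penalty on the $K$ precision matrices. Their classifier, SQDA, selects a graph of interactions for each penalty $\lambda$. It is tempting to read the resulting path as a ranking, with the important interactions entering first and staying. This raises the question of how much order the path must have.

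The main known constraint concerns connected components. For the graphical lasso, Mazumder and Hastie [11] and Witten et al. [14] show that the components can be found by thresholding the sample covariance matrix, so they are nested in $\lambda$. Danaher et al. [3] and Le and Hastie [9] prove the same for several classes. Less is known within a component. Sojoudi [13] and Fattahi and Sojoudi [4] give conditions under which the edges also agree with thresholding, and numerical examples show that edges can disappear [5; 11, Remark 2]. Another line of work counts the pieces of a regularization path. Gärtner et al. [6] obtain exponentially many for support vector machines, and Mairal and Yu [10] find the exact worst case for the lasso. These results exhibit particular long paths, but do not say which paths can occur.

In this paper we give a complete description of the SQDA paths. Covariance thresholding forces one combinatorial condition, and we show that there is no other restriction, either on the graphs or on the values of $\lambda$ at which they change. We know of no earlier description of this kind for a penalized graphical model. The result is similar in spirit to that of Cover and Van Campenhout [2], who show that the Bayes errors of feature subsets can be ordered in any way compatible with inclusion.

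Section 2 states the results and Section 3 describes the construction. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 The Paths of SQDA

Let class $k$ have $n_k$ observations and sample covariance matrix $S^{(k)}$. We require $S^{(k)}\succ0$ throughout, so that QDA exists. For a pair $e=\{i,j\}$ we write $M_e=M_{ij}$ and $\theta_e=(\Theta^{(1)}_e,\dots,\Theta^{(K)}_e)$. The SQDA estimate maximizes

$$
\sum_{k=1}^K n_k\left(\log\det\Theta^{(k)}-\operatorname{tr}(S^{(k)}\Theta^{(k)})\right)-\lambda\sum_{i\ne j}\|\theta_{ij}\|_2 . \tag{1}
$$

Its interaction graph is $\mathcal G^{(\lambda)}=\{e:\hat\theta_e\neq0\}$. We identify a graph on $\{1,\dots,p\}$ with its edge set. Put $\tilde S_e=\|(n_1S^{(1)}_e,\dots,n_KS^{(K)}_e)\|_2$. The *thresholding theorem* [9, Theorem 1] states that $\mathcal G^{(\lambda)}$ and $\{e:\tilde S_e>\lambda\}$ have the same connected components.

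A *schedule* consists of graphs $H_0,\dots,H_T$ and knots $\infty=\lambda_0>\lambda_1>\dots>\lambda_T>\lambda_{T+1}=0$. A training set *follows* the schedule if

$$
\mathcal G^{(\lambda)}=H_t\quad\text{for all }\lambda\in(\lambda_{t+1},\lambda_t),\qquad t=0,\dots,T .
$$

The maximizer of (1) is unique and is continuous in $\lambda\ge0$ and the data. It is semialgebraic because its optimality conditions are. Hence every training set follows some schedule.

Call a schedule *admissible* if $H_0$ is empty and, for each $t\ge1$, the ends of every edge of $H_{t-1}\setminus H_t$ are joined by a path in $H_{t-1}\cap H_t$.

**Theorem 1.** *A schedule is followed by some training set if and only if it is admissible. In that case $K\le (T+1)\binom{p+1}{2}$ classes suffice.*

*Proof.* See Appendix A.2. ∎

We note three consequences.

1. If one edge changes at a time, the only rule is that a bridge is never deleted.
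2. The nesting of components has an exact converse. Take any graphs $G_1,\dots,G_m$ such that the components of each refine those of the next. They are the SQDA graphs of a single training set at any $m$ prescribed decreasing positive penalties, because $\emptyset,G_1,G_1\cup G_2,G_2,G_2\cup G_3,\dots$ is admissible.
3. The knots are unconstrained. How long an interaction has been in the model places no restriction on how long it remains.

The next result shows that the number of classes has the right order in $T$. It also shows that the phenomenon needs neither unbalanced classes nor sampling noise.

**Theorem 2.** *Fix an admissible schedule.*

*(a) Suppose that consecutive graphs differ and that $\lambda_1,\dots,\lambda_T$ are algebraically independent over $\mathbb Q$, as almost all choices are. Then every training set that follows the schedule has $K\ge T/\binom{p+1}{2}$.*

*(b) Let $n_0>p$. If more classes are allowed, the schedule is followed by a training set with $n_0$ observations in every class and the same pooled variance for every feature.*

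*(c) Suppose that each step changes one edge and that $H_T$ is complete. Then there are Gaussian populations and integers $n_k$ with the following property. For samples of sizes $Mn_k$, the sequence of SQDA graphs is exactly $H_0,\dots,H_T$ with probability tending to one as $M\to\infty$.*

*Proof.* See Appendix A.3. ∎

## 3 Building a Training Set

### 3.1 Main idea

We first decouple the classes, using the familiar representation of a group lasso as a ridge problem with adaptive weights (see Bach [1]). Describe a class by its size $n$ and its scatter matrix $A=nS$. Given a *price* $\omega_e\ge0$ for each pair, let $V$ maximize

$$
\tfrac12\log\det V-\tfrac1{2n}\sum_e\omega_e(V_e-A_e)^2
$$

over positive definite matrices with the same diagonal as $A$. The maximizer is characterized by

$$
n(V^{-1})_e=\omega_e(V_e-A_e)\quad\text{for all }e. \tag{2}
$$

It exists for every $A\succeq0$ with positive diagonal, and it is smooth in $(\omega/n,A)$ by the implicit function theorem.

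We call $d_e(\omega)=(V_e-A_e)^2$ the *demand* of the class for $e$. Let $D_e(\omega)$ be the total demand of all classes, and put $\tau=\lambda^2$.

Set $V^{(k)}=n_k(\hat\Theta^{(k)})^{-1}$. The optimality conditions of (1) say that $V^{(k)}$ and $A^{(k)}$ have the same diagonal and that $(V^{(k)}_e-A^{(k)}_e)_k\in\lambda\,\partial\|\hat\theta_e\|_2$. Hence the prices $\omega_e=\|\hat\theta_e\|_2/\lambda$ satisfy (2) and

$$
D_e(\omega)\le\tau,\qquad\text{with equality if }\omega_e>0. \tag{3}
$$

Conversely, any prices satisfying (3) give the maximizer of (1). The edges of $\mathcal G^{(\lambda)}$ are the pairs with positive price, which we call *active*.

A class demands $A_e^2$ when prices are zero, and a large class needs high prices before its demand falls. So a large class can drive up the price of an edge at a chosen value of $\tau$. If $A$ has rank one, its demand for $e$ also falls when prices rise along any *path* joining the ends of $e$. We remove an edge by raising prices along a spanning forest of the surviving edges.

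Successive steps use widely separated scales, as in the constructions of [6, 10]. The main difficulty is to exclude unwanted changes between and within the steps.

### 3.2 The classes

Fix an admissible schedule. We may assume that $H_T$ is connected and $p\ge2$. Otherwise we treat each nontrivial component of $H_T$ separately and extend its scatter matrices by an identity block; conditions (2) and (3) then separate. If $H_T$ is empty, one diagonal class suffices. Consecutive graphs are allowed to coincide.

Put $H_{T+1}=H_T$ and

$$
\tau_t=\lambda_t^2,\qquad m_t=\frac{\tau_{t-1}+\tau_t}{2},\qquad \gamma=\frac14\min_{1\le t\le T}(\tau_t-\tau_{t+1}),
$$

so that $m_1=\infty$ and $\tau_{T+1}=0$. Let $F_t$ be a maximal spanning forest of $H_{t-1}\cap H_t$. By admissibility, **$F_t$ has the same components as $H_{t-1}$**.

For a large integer $N$, define

$$
\eta=1/N,\qquad X_1=N^8,\qquad Y_t=X_t^8,\qquad X_{t+1}=Y_t^8 .
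$$

An integer $Z>X_{T+1}$ will be chosen later. Each edge $e$ that enters or leaves at step $t$ has a tuning parameter $\sigma_{e,t}\in[3/4,5/4]$.

Every class belongs to one pair $e$, its *own pair*. It has a stage, a size and a number called its *top*:

| Stage | Class | One for each | Size | Top |
|---|---|---|---|---|
| $t\le T$ | anchor | $e\in H_{t-1}$ | $X_t$ | $m_t$ |
| $t\le T$ | anchor | $e\in H_t\setminus H_{t-1}$ | $X_t$ | $\tau_t+\eta(1-\sigma_{e,t})$ |
| $t\le T$ | clock | $e\in F_t$ | $Y_t$ | $\tau_t+\eta$ |
| $T+1$ | final anchor | $e\in H_T$ | $X_{T+1}$ | $m_{T+1}$ |
| $T+1$ | final clock | $e\in F_{T+1}$ | $Z$ | $\gamma/2$ |

When the classes of a pair are listed by increasing size, their tops decrease. The *height* $h$ of a class is its top minus the next top, or minus zero if it is the last. Thus the top of a class is the total height of that class and all larger classes of the same pair. For large $N$, all heights are at least $\gamma/2$.

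A final class has the block $\sqrt h\begin{pmatrix}2&1\\1&2\end{pmatrix}$ on its own pair, and its scatter matrix is the identity elsewhere.

A class of stage $t\le T$ with own pair $e$ has a *reference* scatter matrix $vv^{\mathsf T}$, with loadings

$$
v_l=\begin{cases}
h^{1/4}& l\in e,\\
\delta& l\notin e\text{ is connected to }e\text{ in }H_t,\\
1/X_r& l\text{ is first connected to }e\text{ in }H_r,\ r>t.
\end{cases}
$$

The stage $t$ anchor of an edge in $H_{t-1}\setminus H_t$ is an *exit anchor*. All other classes of stage $t$ are *ordinary*, and for them $\delta=1/X_{t+1}$.

It remains to choose $\delta$ for an exit anchor. Let $\rho:[0,\infty)\to[0,1)$ be the increasing bijection defined by

$$
y=\frac{\rho(y)}{(1-\rho(y))(1-\rho(y)^2)} .
$$

It satisfies $\rho'>0$ and $\rho'(0)=1$. Let $P$ be the path in $F_t$ joining the ends of $e$. Let $P^*=P$ if $P$ has two edges; otherwise let $P^*$ be $P$ without its first and last edges. Define

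$$
\Psi(s)=m_t-h+h\left(1-\rho(\kappa s_+)^{|P^*|}\right)^2,\qquad s_+=\max(s,0).
$$

This function equals $m_t$ for $s\le0$, and then decreases strictly to $m_t-h\le\tau_{t+1}+\eta$. Choose $\kappa>0$ so that $\Psi(\sigma_{e,t})=\tau_t$. Then $\kappa$ is continuous in the tuning parameters and is bounded away from $0$ and $\infty$ as $N$ grows. Now choose $\delta$ so that

$$
\min_{\{i,j\}\in P}v_i^2v_j^2=\frac{\kappa X_t}{b_t\eta Y_t},\qquad b_t=\frac1{2(\tau_t-m_{t+1})^2}. \tag{4}
$$

For large $N$ the minimum equals $\sqrt h\,\delta^2$ or $\delta^4$, and it is attained exactly on $P^*$. Consequently $X_t^{-4}\le\delta\le X_t^{-1}$.

Finally, replace each $vv^{\mathsf T}$ by the *actual* scatter matrix

$$
A_{ij}=v_iv_j(1-\varepsilon)^{\operatorname{dist}(i,j)},
$$

where distance is measured in the tree $F_{T+1}$ and $0<\varepsilon\le\eta$. This is the covariance matrix of a nondegenerate Gaussian Markov tree. It is therefore positive definite, and the off-diagonal part of its inverse is supported on $F_{T+1}$. All sizes exceed $p$, so all these matrices come from real samples.

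We choose $N$ first, then $\varepsilon$, then $Z$, and last the parameters $\sigma_{e,t}$.

## 4 Examples

**Example 1: Losing the strongest interaction.** Take $p=3$. Let the edges $12$, $13$ and $23$ enter in that order, and then let $12$ leave. With $(\tau_1,\dots,\tau_4)=(32,24,16,8)$, the tops are as follows, up to $O(\eta)$.

| Pair | $X_1$ | $X_2$ | $Y_2$ | $X_3$ | $Y_3$ | $X_4$ | $Y_4$ | $X_5$ | $Z$ |
|---|---|---|---|---|---|---|---|---|---|
| 12 | 32 | 28 | 24 | 20 | 16 | 12 | | | |
| 13 | | 24 | | 20 | 16 | 12 | 8 | 4 | 1 |
| 23 | | | | 16 | | 12 | 8 | 4 | 1 |

When $\tau$ falls below $8+\eta$, the clocks of size $Y_4$ raise the prices of $13$ and $23$ sharply. This pushes the demand for the pair $12$ below $\tau$.

Unequal variances are essential for Theorem 1. Suppose that every $S^{(k)}$ is a correlation matrix and that these graphs occur. For $\lambda<\lambda_4$, the fitted covariance matrix $W$ of each class has $W_{12}=W_{13}W_{23}$, and (2) gives $|W_{13}|\le|S_{13}|$. Hence $\tilde S_{12}\le\lambda+\tilde S_{13}$. Thresholding gives $\tilde S_{12}=\lambda_1$ and $\tilde S_{13}\le\lambda_2$, so the knots must satisfy $\lambda_1\le\lambda_2+\lambda_4$.

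**Example 2: Indefinite oscillation.** No edge of a triangle is a bridge. With three features, SQDA can therefore drop and restore the three interactions, one at a time, in any order and any finite number of times. By Theorem 2(c), this can persist for arbitrarily large samples.

**Example 3: All connected models.** By the second consequence of Theorem 1, every connected graph on $p$ vertices can be placed on a single path, in any order. For instance, the complete graph can come first and a spanning tree last. Then SQDA uses every interaction at a large penalty and only $p-1$ interactions at all small penalties.

## 5 Conclusions

We have characterized the sequences of graphs, together with their knots, along which SQDA can pass from naive Bayes to QDA. Covariance thresholding already accounts for every restriction that holds for all training sets.

The construction uses many classes and very unequal variances, so it does not describe typical data. Two questions remain open: which paths occur for a fixed number of classes, and which occur when features are standardized within each class. Theorem 2(a) and Example 1 show that both answers differ from Theorem 1.

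## A Proofs

### A.1 The demand of one class

Write $a_e=A_e^2$ and $y_e=a_e\omega_e/n$. For any $A\succeq0$, equation (2) gives

$$
2\sum_e\omega_ed_e=n\operatorname{tr}\left(V^{-1}(V-A)\right)\le np. \tag{5}
$$

Suppose $A=vv^{\mathsf T}$ with $v>0$, and put $R_{ij}=V_{ij}/(v_iv_j)$. Then $R$ is the correlation matrix that solves

$$
(R^{-1})_e=-y_e(1-R_e). \tag{6}
$$

Thus $d_e=a_e\Phi_e(y)$, where the function $\Phi_e(y)=(1-R_e)^2$ does not depend on $n$ or $v$.

**Lemma 1.** *The following hold for all $y\ge0$.*

1. *$0<\Phi_e\le1$ and $y_e\Phi_e\le p/2$.*
2. *If a path $P$ joins the ends of $e$, then $\Phi_e\le p^5/\min_{f\in P}y_f$.*
3. *If $y$ is supported on a forest containing such a path $P$, then $\Phi_e=\big(1-\prod_{f\in P}\rho(y_f)\big)^2$.*
4. *$\partial_e\Phi_e<0$ and $|\partial_g\Phi_e|\le4\Phi_e\Phi_g$.*
5. *For $g\ne f$, the function $y_f\partial_f\Phi_e$ is $20p$-Lipschitz in $y_g$.*
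6. *If $\Phi_e\ge\alpha>0$, then $\partial_e\Phi_e\le-c(\alpha,p)<0$.*

*Proof.* By (6), $R^{-1}$ is positive definite with nonpositive off-diagonal entries. The inverse of such a matrix is entrywise nonnegative. Together with (5), this gives part 1.

The numbers $\sqrt{2(1-R_{ij})}$ are distances between unit vectors, so

$$
1-R_e\le p^2\max_{f\in P}(1-R_f). \tag{7}
$$

This gives part 2.

For part 3, take the Markov forest with edge correlations $\rho_f=\rho(y_f)$. Its precision matrix has off-diagonal entries $-\rho_f/(1-\rho_f^2)$ on the forest and zero elsewhere, so it solves (6).

The remaining parts use the local norm from the theory of self-concordant barriers [12]. For symmetric $\Delta$ with zero diagonal, let

$$
\|\Delta\|_R^2=\operatorname{tr}(R^{-1}\Delta R^{-1}\Delta),\qquad B[\Delta]=\tfrac12\|\Delta\|_R^2+\sum_ey_e\Delta_e^2 .
$$

Regard $B$ as a positive definite matrix indexed by pairs, and put $u_e=1-R_e$. Differentiating (6) gives

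$$
\partial_gR_e=u_g(B^{-1})_{eg},\qquad \partial_g\Phi_e=-2u_eu_g(B^{-1})_{eg}. \tag{8}
$$

If $x$ is the difference of the two coordinate vectors of $e$, then $x^{\mathsf T}Rx=2u_e$ and $x^{\mathsf T}\Delta x=-2\Delta_e$. Therefore

$$
|\Delta_e|\le u_e\|\Delta\|_R,\qquad (B^{-1})_{ee}=\max_{\Delta\ne0}\frac{\Delta_e^2}{B[\Delta]}\le2\Phi_e .
$$

Part 4 follows from (8) and the Cauchy–Schwarz inequality.

Next, $\|\partial_gR\|_R^2\le2\Phi_g(B^{-1})_{gg}\le4\Phi_g^2$. Hence $|\partial_gu_e|\le2\Phi_gu_e$ and

$$
|\partial_gB[\Delta]|\le\|\partial_gR\|_R\|\Delta\|_R^2+\Delta_g^2\le6\Phi_gB[\Delta].
$$

It follows that $|\partial_g(B^{-1})_{ef}|\le6\Phi_g\sqrt{(B^{-1})_{ee}(B^{-1})_{ff}}$. Differentiating (8) once more,

$$
|\partial_g\partial_f\Phi_e|\le10\,\Phi_g\sqrt{|\partial_e\Phi_e|\,|\partial_f\Phi_f|}\le40\,\Phi_e\Phi_f\Phi_g .
$$

With part 1, this gives part 5. It also gives $|\partial_e^2\Phi_e|\le10|\partial_e\Phi_e|$. By part 1, raising $y_e$ by $L=p/\alpha$ brings $\Phi_e$ down to at most $\alpha/2$. So $\alpha/2\le L\exp(10L)\,|\partial_e\Phi_e|$ at the starting point, which is part 6. ∎

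From now on, derivatives of demands are taken with respect to prices. For a rank-one class, part 4 reads

$$
|\partial_gd_e|\le4d_ed_g/n. \tag{9}
$$

For a final class, $V$ agrees with $A$ except on the own pair $e$. There $x=V_e\in[0,\sqrt h)$ solves

$$
\frac{nx}{4h-x^2}=\omega_e(\sqrt h-x). \tag{10}
$$

So both kinds of class satisfy, for all pairs $e$ and $g$,

$$
0\le d_e\le a_e,\qquad |\partial_gd_e|\le Ca_g/n,\qquad d_e\ge a_e-C\sum_gy_g, \tag{11}
$$

where $C$ depends only on a bound for the entries of $A$.

### A.2 Proof of Theorem 1

**Necessity.** By thresholding, $H_0$ is empty. The graph $\{e:\tilde S_e>\lambda\}$ is constant on a short interval $[\lambda_t,\lambda_t+\zeta)$. Hence $\mathcal G^{(\lambda_t)}$ has the same components as $H_{t-1}$. By continuity of the estimate, $\mathcal G^{(\lambda_t)}\subseteq H_{t-1}\cap H_t$. This proves admissibility.

**Sufficiency.** We use the classes of Section 3.2. Each stage has at most $\binom p2+p-1$ classes, which gives the bound on $K$.

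Below, $c$ and $C$ are positive constants that depend only on the schedule. Asymptotic notation refers to $N\to\infty$, uniformly in $\tau$, $Z$ and the tuning parameters. The quantities $a_g$ and $y_g$ always refer to the reference matrices; a final class is its own reference.

For $\tau\ge\gamma$, the final clocks demand at most $\gamma/2$ for any pair. By (3) and (5), all prices are then at most $CX_{T+1}$. Choose $\varepsilon$ so small that, on the compact set $0\le\omega_e\le X_{T+1}^2$,

$$
\text{actual and reference demands, and their first derivatives, differ by less than }1/X_{T+1}. \tag{12}
$$

In Steps 1–5 we compute with reference demands and absorb this difference in the error terms. A class has $a_e=h$ for its own pair and $a_g=O(\eta^8)$ for every other pair. Thus, up to $O(\eta^8)$, only the classes of $e$ contribute to $D_e$.

For $1\le t\le T$ put

$$
I_t=[m_{t+1}+\gamma,\ m_t-\gamma],\qquad J_t=[m_{t+1}-\gamma,\ m_{t+1}+\gamma].
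$$

These intervals cover $\tau\ge m_{T+1}-\gamma$, and $m_{T+1}-\gamma\ge\gamma$. Also $I_t\supseteq[\tau_t-\gamma,\tau_t+\gamma]$. On $I_t$ we use the coordinate

$$
s=(\tau_t+\eta-\tau)/\eta,
$$

so that the intended knot is at $s=1$.

**Step 1: The sizes of the prices.** Suppose that the classes of $e$ of size greater than $n$ have total height at most $\tau-\gamma/2$. Then (3), (5) and (11) give $\omega_e\le Cn$. Reading off the tops, we obtain

$$
\begin{aligned}
&\text{on }J_t:&&\omega_e\le CX_{t+1}\text{ for all }e;\\
&\text{on }I_t:&&\omega_e\le CY_t\text{ for }e\in F_t,\qquad \omega_e\le CX_t\text{ for }e\notin F_t.
\end{aligned}\tag{13}
$$

Consider an ordinary class of stage $t$, or any class of a later stage. Off its own pair it has $a_g\le CX_{t+1}^{-2}$, and so $y_g=O(\eta^8)$ on $I_t\cup J_t$. Suppose that $e$ has an ordinary class of stage $t$ and size $n$. Summing (11) over that class and the larger classes of $e$ gives

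$$
D_e\ge(\text{top of that class})-C\omega_e/n-O(\eta^8)\qquad\text{on }I_t\cup J_t. \tag{14}
$$

Since $D_e\le\tau$, applying (14) to the anchors and clocks gives

$$
\begin{aligned}
&\text{on }I_t:&&\omega_e\ge cX_t\text{ for }e\in H_{t-1}\cap H_t;\\
&\text{on }J_t:&&\omega_e\ge cX_t\text{ for }e\in H_t,\qquad \omega_e\ge cY_t\text{ for }e\in F_t.
\end{aligned}\tag{15}
$$

We need the forest prices on $I_t$ more precisely. By (11) and (13), every class of a later stage demands $h+O(\eta^8)$ for its own pair there. Let $f\in F_t$, let $h=\tau_t+\eta-m_{t+1}$ be the height of its clock, and put $w=\omega_f/(\eta Y_t)$.

By parts 3 and 4 of Lemma 1, the clock demands $h(1-\rho(h\eta w))^2+O(\eta^8)$. By (5), the smaller classes of $f$ demand at most $CX_t/\omega_f$. The equation $D_f=\tau$ therefore becomes

$$
s=\frac h\eta\left[1-(1-\rho(h\eta w))^2\right]-\xi+O(\eta^7),\qquad 0\le\xi\le C\eta/w .
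$$

The first term is increasing in $w$ and converges to $w/b_t$ locally uniformly. Consider subsequences on which $w$ tends to $0$, to a positive number, or to $\infty$. In these three cases $\limsup s\le0$, $s-w/b_t\to0$, and $s\to\infty$, respectively. Hence

$$
s\to s_\infty\in[-\infty,\infty]\quad\text{implies}\quad \frac{\omega_f}{\eta Y_t}\to b_t(s_\infty)_+ . \tag{16}
$$

In particular, $\omega_f\ge c\eta Y_t$ when $s\ge1/2$, and $\omega_f\le C\eta Y_t$ when $s\le3/2$.

**Step 2: Earlier classes become negligible.** We prove two claims.

- **(a)** If $\omega_f\ge c\eta Y_t$ for all $f\in F_t$, then every class of a stage before $t$ demands $O(X_t^{-2})$ for every pair.
- **(b)** On $I_t$, if $e\notin H_{t-1}$, then the classes of $e$ from stages before $t$ demand $O(\eta^8)$ for $e$.

Fix a class of a stage before $t$. Let $\mathcal C$ be the component of $H_{t-1}$ that contains its own pair. The forest $F_t$ contains a spanning tree of $\mathcal C$.

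For (a), the loadings are at most $1/X_t$ outside $\mathcal C$ and at least $1/X_t$ inside. A pair not contained in $\mathcal C$ therefore has $a_g\le CX_t^{-2}$. On the spanning tree of $\mathcal C$,

$$
y_f\ge X_t^{-4}\,c\eta Y_t/X_t\ge X_t^2 .
$$

Part 2 of Lemma 1 now handles the pairs inside $\mathcal C$.

For (b), the class is either an exit anchor of stage $t-1$ or belongs to a still earlier stage. Its size is at most $X_{t-1}$, and its loadings on $\mathcal C$ are at least $X_{t-1}^{-4}$. By (15), $y_f\ge cX_tX_{t-1}^{-17}=cX_{t-1}^{47}$ on the tree. Part 2 of Lemma 1 applies again.

**Step 3: Pairs that should not change.** On $J_t$, the edges of $H_t$ are active by (15). Let $e\notin H_t$.

- Its classes from later stages have total height at most $\tau_{t+1}+\eta\le\tau-\gamma+\eta$.
- Its classes from earlier stages are negligible, by (15) and Step 2(a).
- If it has an exit anchor of stage $t$, then $y_f\ge c/\eta$ on $P$, by (4) and (15). That anchor demands $O(\eta)$.

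So $D_e<\tau$, and the graph is $H_t$ throughout $J_t$.

On $I_t$, the edges of $H_{t-1}\cap H_t$ are active by (15). If $e\notin H_{t-1}\cup H_t$, then Step 2(b) gives $D_e\le\tau_{t+1}+o(1)<\tau$.

**Step 4: Locating the changes.** Define the continuous function $z_e=\omega_e+D_e-\tau$. By (3), $z_e>0$ exactly when $e$ is active, and $z_e<0$ exactly when $D_e<\tau$. Let $e$ change at step $t$ and write $\sigma=\sigma_{e,t}$. We claim that, for large $N$, the signs on $I_t$ are

$$
\begin{array}{c|cc}
& s\le\sigma-\frac14 & s\ge\sigma+\frac14\\ \hline
e\text{ enters}& z_e<0& z_e>0\\
e\text{ leaves}& z_e>0& z_e<0
\end{array}\tag{17}
$$

If $e$ enters, the top of its anchor is $\tau+\eta(s-\sigma)$. By Step 2(b), $D_e$ is at most this top plus $O(\eta^8)$. By (14), it is at least this top minus $O(\eta^8)$ when $\omega_e=0$. This gives the first row.

Suppose that the second row fails along a sequence $N\to\infty$. Pass to a subsequence on which $\tau,\sigma,\kappa,h$ converge and $s\to s_\infty\in[-\infty,\infty]$. We keep the notation $\Psi$ for the limiting function.

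Let $d^\circ$ be the demand of the exit anchor for $e$ when $\omega_e$ is replaced by zero. By (13), this class has $y_g=o(1)$ for $g\notin F_t\cup\{e\}$. By (4) and (16), $y_f\to\kappa(s_\infty)_+$ on $P^*$. If $s_\infty>0$, then also $y_f\to\infty$ on $P\setminus P^*$. Parts 3 and 4 of Lemma 1 give

$$
m_t-h+d^\circ\to\Psi(s_\infty).
$$

The later classes of $e$ demand $m_t-h+o(1)$. We now treat the two columns, noting that $\tau\to\tau_t=\Psi(\lim\sigma)$ whenever $s_\infty$ is finite.

*Case $s\le\sigma-1/4$.* Failure means $\omega_e=0$, so $\liminf D_e\ge\Psi(s_\infty)$. This exceeds $\lim\tau$. For finite $s_\infty$ this follows from the monotonicity of $\Psi$, and for $s_\infty=-\infty$ it follows from $\tau\le m_t-\gamma$. This contradicts (3).

*Case $s\ge\sigma+1/4$.* Earlier classes are negligible by Step 2(a). The exit anchor demands at most $d^\circ$, because $\partial_e\Phi_e<0$. So $\limsup D_e\le\Psi(s_\infty)<\lim\tau$, where for $s_\infty=\infty$ we use $\Psi(\infty)\le\tau_{t+1}$. Hence $z_e<0$ eventually, again a contradiction.

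**Step 5: Each change happens only once.** By (17), all zeros of $z_e$ on $I_t$ lie in the window $1/2<s<3/2$. In this window the forest prices have order $\eta Y_t$, and Step 2(a) applies.

The prices are continuous and semialgebraic in $\tau$. Outside a finite set, they are therefore differentiable and the active set is locally constant. At such points, with primes denoting derivatives in $\tau$,

$$
\sum_g\partial_gD_e\;\omega_g'=1\ \text{ for active }e,\qquad \omega_e'=0\ \text{ otherwise}. \tag{18}
$$

Put $q_g=\omega_g'/Y_t$ for $g\in F_t$ and $q_g=\eta\,\omega_g'/X_t$ for $g\notin F_t$. Let $Q=\max_g|q_g|$. We claim that every term $\partial_gd_e\,\omega_g'$, for every class and all pairs $e,g$, is $o(1)Q$, with three exceptions:

- **(i)** the stage $t$ clock of $e$, with $g=e$;
- **(ii)** the stage $t$ anchor of $e\notin F_t$, with $g=e$;
- **(iii)** the stage $t$ exit anchor of $e$, with $g\in F_t$.

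Later classes contribute at most $CY_tQ/X_{t+1}$ by (11), and so does the error in (12). For every other class,

$$
d_g|\omega_g'|/n\le C|q_g|/\eta .
$$

For $g\in F_t$ this follows from (5). For $g\notin F_t$ it holds because either $n\ge X_t$ or $d_g=O(X_t^{-2})$. By (9),

$$
|\partial_gd_e\,\omega_g'|\le Cd_e|q_g|/\eta. \tag{19}
$$

This is $o(1)Q$ whenever $d_e=O(\eta^2)$. That covers earlier classes, classes whose own pair is not $e$, and, by (5), the anchors of forest edges.

It remains to consider a stage $t$ class of $e$ with $g\ne e$. By (11), its term is at most $Ca_g|\omega_g'|$. This is at most $CX_{t+1}^{-2}Y_tQ$ for an ordinary class. It is at most $CQ/(\eta X_t)$ for an exit anchor with $g\notin F_t$. The claim follows.

We now estimate the three exceptions.

- In (i), the clock has $y\to0$, and $\partial_e\Phi_e(0)=-2$. The term equals $-(1/b_t+o(1))q_e$.
- For (ii), an active $e\notin F_t$ has a stage $t$ anchor by Step 3. That anchor demands at least $\tau-m_{t+1}-o(1)\ge\gamma$. By part 6 of Lemma 1, the term equals $-\beta_eq_e/\eta$ with $\beta_e\ge c$. Since every reference class has $\partial_ed_e\le0$, (12) also gives $\partial_eD_e<0$.
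- The terms (iii) are bounded by (19).

Thus (18) gives

$$
|q_f|\le C+o(1)Q\quad(f\in F_t),\qquad |q_e|\le C\Big(\eta+\sum_{f\in F_t}|q_f|\Big)+o(1)Q\quad(e\notin F_t).
$$

Hence $Q\le C$, and then $q_f=-b_t+o(1)$ on $F_t$. Therefore

$$
-C/\eta\le\omega_f'/\omega_f\le-c/\eta\qquad(f\in F_t). \tag{20}
$$

For a changing edge put $\Gamma_e=\sum_{g\ne e}\partial_gD_e\,\omega_g'$. If $e$ is inactive, then $z_e'=\Gamma_e-1$. If $e$ is active, then $z_e'=\omega_e'=(\Gamma_e-1)/|\partial_eD_e|$. In both cases $z_e'$ has the sign of $\Gamma_e-1$.

If $e$ enters, then $\Gamma_e=o(1)$, so $z_e'<0$. If $e$ leaves, then in terms of its exit anchor,

$$
\Gamma_e=h\sum_{f\in F_t}(y_f\partial_f\Phi_e)\,\frac{\omega_f'}{\omega_f}+o(1).
$$

Near a zero of $z_e$ we have $\omega_e\le1$, so every $y_g$ off $F_t$ is $o(1)$. Put $\Pi=\prod_{f\in P}\rho(y_f)$. Parts 3 and 5 of Lemma 1 give

$$
y_f\partial_f\Phi_e=-2\,\Pi(1-\Pi)\,\frac{y_f\rho'(y_f)}{\rho(y_f)}\,\mathbf 1\{f\in P\}+o(1).
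$$

In the window, $c\le y_f\le C$ on $P^*$ and $y_f\ge c$ on $P$. So all the main terms are nonpositive, and those on $P^*$ are at most $-c$. By (20), $\Gamma_e\ge c/\eta$, and so $z_e'>0$.

Thus $z_e$ is strictly monotone near each of its zeros, always in the same direction. A continuous function on an interval with this property has at most one zero. By (17), $z_e$ has exactly one zero on $I_t$ and changes sign there.

**Step 6: Small penalties.** Let $0<\tau\le m_{T+1}-\gamma$. We now use the actual demands. If $e\in H_T$ had price zero, its final classes would demand $m_{T+1}>\tau$. So all edges of $H_T$ are active.

Fix $e\notin H_T$. We must show that $D_e<\tau$. Final classes have no demand for $e$.

If a final class has height $h\ge\tau+\gamma/4$, then (3) and (10) force the price of its own pair to be at least $cn/\sqrt\tau$. Hence, for $f\in F_{T+1}$,

$$
\omega_f\ge cX_{T+1},\qquad\text{and}\qquad \omega_f\ge cZ/\sqrt\tau\ \text{ if }\tau\le\gamma/4. \tag{21}
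$$

*Case $\tau\ge\gamma/4$.* A class whose own pair is not $e$ demands at most $4a_e=o(1)$ for $e$. A class of $e$ has size at most $X_T$ and loadings at least $X_T^{-4}$. By (21), it has $y_f\ge cX_T^{47}$ on $F_{T+1}$.

Put $R_{ij}=V_{ij}/(v_iv_j)$. Then (5) gives $R_f=1-\varepsilon+o(1)$ on this tree. Inequality (7) holds for any correlation matrix, so $R_e=1-o(1)$. Also $A_e/\sqrt{a_e}=1-o(1)$. Hence $D_e=o(1)<\tau$.

*Case $\tau\le\gamma/4$.* Fix $N$ and $\varepsilon$ so that everything above holds. The constants $c',C'$ may depend on them, but not on $Z$ or the tuning parameters.

For a class of stage at most $T$, put $U=V-A$, $\Theta=nV^{-1}$ and $\Theta^0=nA^{-1}$. Let $U_F$ be the restriction of $U$ to $F_{T+1}$, and let $\omega_*$ be the least price on that tree. Since the diagonal of $V$ is fixed, its norm is bounded, and

$$
c'\|U\|^2\le n\operatorname{tr}(V^{-1}UA^{-1}U)=2\sum_g(\Theta^0_g-\Theta_g)U_g. \tag{22}
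$$

Here $\Theta_g=\omega_gU_g$, and $\Theta^0_g=0$ off the tree. Therefore

$$
c'\|U\|^2+2\omega_*\|U_F\|^2\le C'\|U_F\|.
$$

This gives $\|U_F\|\le C'/\omega_*$ and $\|U\|^2\le C'/\omega_*$. For large $Z$, the matrix $U$ is then small enough that $\|\Theta-\Theta^0\|\le C'\|U\|$.

The terms of (22) off the tree are nonpositive, so $c'\|U\|^2\le C'\|U\|\,\|U_F\|$. Hence $\|U\|\le C'/\omega_*$. By (21), $D_e\le C'\tau/Z^2$, which is less than $\tau$ for large $Z$. Fix such a $Z$.

**Step 7: Placing the knots.** The Poincaré–Miranda theorem [8] states that a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $i$, its $i$th coordinate is positive on one face orthogonal to the $i$th axis and negative on the opposite face.

Apply it to the map $(\sigma_{e,t})\mapsto(z_e(\tau_t))$, which has one coordinate for each change in the schedule. At $\tau_t$ we have $s=1$. By (17), the signs on the faces $\sigma_{e,t}=3/4$ and $\sigma_{e,t}=5/4$ are opposite. So there are parameters for which $z_e(\tau_t)=0$ for every change.

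By Step 5, each changing edge switches at $\tau_t$ and nowhere else in $I_t$. By Steps 3 and 6, every other pair has the required status. The training set follows the schedule. ∎

### A.3 Proof of Theorem 2

(a) Let $\mathbb K$ be the field generated over $\mathbb Q$ by the entries of the $S^{(k)}$. Its transcendence degree is at most $K\binom{p+1}2$. By Tarski–Seidenberg quantifier elimination [7], each set $\{\lambda:\hat\theta_e\ne0\}$ is defined by sign conditions on finitely many polynomials in $\mathbb K[\lambda]$. Its boundary points are therefore algebraic over $\mathbb K$. Every knot is such a boundary point, so $T\le K\binom{p+1}2$.

(b) Take $N$ and $Z$ to be multiples of $n_0$. Replace a class of size $Mn_0$ and scatter matrix $A$ by $M$ classes of size $n_0$ and scatter matrix $A/\sqrt M$. If $V$ solves (2) for the old class, then $V/\sqrt M$ solves it for each new class. The total demands are unchanged, and so is the path.

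A class with diagonal scatter matrix has zero demand at all prices. Adding a suitable one makes the pooled variances equal.

(c) Take the training set of Theorem 1 and perturb its scatter matrices slightly.

Before the perturbation, all $\hat\theta_e$ are nonzero on the compact range $0\le\tau\le m_{T+1}-\gamma$. At $\tau=0$ this is ensured by the final anchors. By continuity, they remain nonzero on this range.

For larger $\tau$, the graph is empty beyond a fixed bound, by thresholding. Below that bound, continuity keeps the prices under $X_{T+1}^2$. The strict inequalities (12) also persist. Steps 1–5 use the actual data only through (3) and (12), so they still apply. Each step changes a single edge, so the sequence of graphs is still $H_0,\dots,H_T$, although the knots may move.

Now take the unperturbed $S^{(k)}$ as the population covariance matrices. Multiplying all sample sizes by $M$ only rescales $\lambda$ in (1). The sample covariance matrices converge in probability to the $S^{(k)}$, and the claim follows. ∎
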